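# RECONSTRUCTION RISK OF SYNTHETIC DATA UNDER THE MULTIVARIATE REGRESSION MODEL: A SHARP THRESHOLD FOR PLUG-IN, POSTERIOR PREDICTIVE AND FIXED-POSTERIOR PREDICTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a confidential record can be reconstructed from synthetic data by an intruder who knows all the other records. The release may combine Plug-in Sampling, Posterior Predictive Sampling (PPS) and Fixed-Posterior Predictive Sampling (FPPS), and the original data need not follow the model. When the number of sensitive variables grows in proportion to the sample size, we obtain the exact limiting accuracy of the best attack, together with an explicit attack attaining it. For records of small regression leverage there is a sharp threshold. Each batch of datasets has an explicit *exposure*, exposures add, and reconstruction is possible exactly when their sum exceeds one. Plug-in Sampling and PPS reach the threshold after an explicit number of datasets, while FPPS can remain below it forever. At equal inferential precision, posterior sampling gives the most exposed record a strictly smaller exposure than Plug-in Sampling.

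**AMS Subject Classification:** 62H12, 62H25, 62J05, 62C20, 60B20.

## 1. INTRODUCTION

An agency that publishes synthetic microdata must choose a method of generation and a number of datasets. Much is known about the effect of these choices on inference. Reiter [19] gave large-sample combining rules, and Reiter and Kinney [20] showed that for partially synthetic data these rules do not require posterior draws. Moura, Klein, Coelho and Sinha [15] introduced FPPS and developed exact inference for it under the multivariate linear regression (MLR) model. They found FPPS less precise than Plug-in Sampling but more confidential. Their evidence on confidentiality was a simulation of one attack, which averages the synthetic copies of a record.

A guarantee has to cover every attack. The usual worst case is an intruder who knows all records but one; see Reiter, Wang and Zhang [21] and Balle, Cherubin and Hayes [2]. Closest to our setting, Jørgensen et al. [12] wrote down this intruder's posterior for a normal-inverse-Wishart synthesizer and studied by simulation how the risk depends on the dimension and the size of the release. Cairney-Leeming, Bombari and Mondelli [6] located the order of magnitude of a reconstruction transition for differentially private mechanisms. Pierquin et al. [18] and Min and Shen [13] related the size of a release to membership testing for generators trained with added noise.

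This paper has two objectives. The first is to find the exact limiting success of the best reconstruction attack, for any combination of the three methods. The second is to decide from it how many datasets may be released, and whether posterior sampling protects more than its lower precision would explain.

Consider $m$ sensitive responses and $p$ public regressors, observed on $n$ units and arranged in matrices $Y$ ($m\times n$) and $X$ ($p\times n$). The agency fits the model

$$Y=B'X+\text{error},\qquad \text{error}\sim N_{mn}(0,I_n\otimes\Sigma). \tag{1.1}$$

Put $\nu=n-p$, $\hat B=(XX')^{-1}XY'$, $C=(Y-\hat B'X)(Y-\hat B'X)'$ and $S=C/\nu$. Under the prior $|\Sigma|^{-\alpha/2}$ of [15], with $\alpha$ an integer, a posterior draw is

$$\tilde\Sigma^{-1}\sim W_m(C^{-1},\kappa),\qquad \tilde B\,|\,\tilde\Sigma\sim N_{pm}\big(\hat B,\tilde\Sigma\otimes(XX')^{-1}\big), \tag{1.2}$$

where $\kappa=\nu+\alpha-m-1\ge m$. A *plan* consists of $J$ batches, generated independently given $Y$, each of one of the following types.

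* **Type I.** $M$ datasets $W_1,\dots,W_M$ drawn independently from (1.1) with parameters $(\hat B,S)$.
* **Type II.** The same, with one unpublished draw $(\tilde B,\tilde\Sigma)$ as parameters.
* **Type III.** One published draw $(\tilde B,\tilde\Sigma)$.

The plan is public, and $M$ and $\alpha$ may vary between batches. Plug-in Sampling is one batch of type I, and FPPS is one batch of type II. PPS with $M$ datasets is $M$ batches of type II, each of size one.

Section 2 gives the limiting risk and the threshold. Section 3 compares the three methods, and Section 4 concludes. The theorems are proved in Appendix A, using three lemmas established in Appendix B.

## 2. ANALYSIS OF THE RISK FOR SINGLE AND MULTIPLE IMPUTATION

In this section $Y$ is fixed and arbitrary. Only the synthesis is random.

### 2.1. A FINITE-SAMPLE REDUCTION

Let $(y,x)$ be the target record. The subscript $-$ marks quantities computed without it, and we assume that $X_-$ has rank $p$ and that $C_-$ is positive definite. Define

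$$e=y-\hat B_-'x,\qquad \eta=x'(XX')^{-1}x,\qquad \rho=(1-\eta)\,e'C^{-1}e,\qquad h=\frac{\rho}{1-\rho}.$$

The vector $e$, assumed nonzero, is the part of $y$ that the other records do not predict. The number $\eta\in[0,1)$ is the regression leverage, and $\rho\in(0,1)$ measures how outlying the responses are. Choose $L$ with $LC_-L'=I$ and write

$$v=\sqrt{1-\eta}\,Le=\sqrt h\,u,\qquad |u|=1,\qquad \Psi=I+vv'.$$

The intruder knows $X$, $Y_-$ and the release, and is also told $\rho$. Only the direction $u$ remains unknown. An *attack* is a possibly randomized unit vector $\xi$ computed from this information, and the *reconstruction risk* is

$$Q=\sup_{\xi}\ \inf_{|u|=1}\ \mathbb E_u(\xi'u)^2 .$$

Thus $Q$ is the share of the standardized residual that the best attack recovers. A random guess gives $1/m$, and recovery of $e$ up to sign gives $1$.

The intruder can standardize each batch. For types I and II, let $W=(W_1|\cdots|W_M)$, $X_a=(X|\cdots|X)$ and $\omega=X_a'(XX')^{-1}x$. Let $\Omega=I$ for type I and $\Omega=I+X_a'(XX')^{-1}X_a$ for type II. With $O_1$ an orthogonal matrix whose first column is $\omega/|\omega|$, define a vector $z$ and a matrix $Z$ by

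$$(z\,|\,Z)=L(W-\hat B_-'X_a)\,\Omega^{-1/2}O_1 .$$

For type III, define $\Gamma=L\tilde\Sigma L'$ and $z=L(\tilde B-\hat B_-)'x/\sqrt\eta$. If $x=0$, the unit vectors $\omega/|\omega|$ and $(XX')^{-1/2}x/\sqrt\eta$ are replaced by arbitrary ones. For types I, II and III respectively, put

$$s=\frac{M\eta}{1-\eta},\qquad s=\frac{M}{M+1}\,\frac{\eta}{1-\eta},\qquad s=\frac{\eta}{1-\eta}.$$

**Theorem 2.1.** *The standardized batches are sufficient for $u$. Their distributions are given by*

$$z=\sqrt s\,v+\Psi^{1/2}\tau,\qquad Z=\Psi^{1/2}T,\qquad \Gamma=\Psi^{1/2}U^{-1}\Psi^{1/2},$$

*where $(\tau|T)=\nu^{-1/2}G$ for type I, $(\tau|T)=U^{-1/2}G$ for type II, and $\tau=U^{-1/2}G$ for type III. Here $U\sim W_m(I,\kappa)$, and $G$ is an independent standard normal matrix with $Mn$ columns (one column for type III).*

*Moreover, $Q$ equals the largest value of $\mathbb E(\xi'u)^2$ when $u$ is uniform on the sphere. In particular, it depends on the original data only through $\eta$ and $\rho$.*

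*Proof.* See Appendix A.

### 2.2. THE LIMITING RISK AND THE THRESHOLD

Let $m\to\infty$, with $J$ and the types and sizes of the batches fixed. Assume that $\eta$ converges in $[0,1)$, that $\rho$ converges in $(0,1)$, and that, with finite limits,

$$\nu/m\to d>1,\qquad \kappa/m\to k>1,\qquad Mn/m\to a. \tag{2.1}$$

In limiting formulas, $\eta,\rho,h,s$ denote their limits. To each batch we attach a function $\sigma$ on $[0,1]$, a matrix and a vector. The batch index $j$ is omitted on the right-hand sides.

1. For type I,
$$\sigma_j(q)=dsh+\frac{ah^2q}{1+hq},\qquad K_j=(a+ds)h\,I-d\rho\,ZZ',\qquad f_j=d\sqrt{sh}\,z .$$

2. For type II, put $b=a+k$, $t=k\rho+h\{a+s(b-1)\}$ and $A=(I+ZZ')^{-1}$. Let $\beta$ be the unique solution in $(0,t)$ of
$$\frac k\beta-\frac a{t-\beta}=1-q. \tag{2.2}$$
Then
$$\sigma_j(q)=\beta-k\rho,\qquad K_j=tA-k\rho\,I,\qquad f_j=(b-1)\sqrt{sh}\,Az .$$

3. For type III, put $t=h(1+s)$. Then
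$$\sigma_j(q)=\frac{kt}{1+t(1-q)}-k\rho,\qquad K_j=\frac tm\Gamma^{-1}-k\rho\,I,\qquad f_j=\frac{\sqrt{sh}}m\,\Gamma^{-1}z .$$

Let $K=I+\sum_jK_j$ and $f=\sum_jf_j$. For $\delta>0$, let $P$ be the projector onto the eigenvectors of $K$ with eigenvalues above $\delta$. Let $K^+$ be the inverse of $K$ on the range of $P$, and zero on its orthogonal complement.

**Theorem 2.2.** *Under (2.1), $Q\to q^*$, the largest solution in $[0,1)$ of*

$$\frac q{1-q}=\sum_{j=1}^J\sigma_j(q). \tag{2.3}$$

*More precisely:*

*(i) If $u$ is uniform, every orthogonal projector $\Pi$ of rank $o(m)$ chosen by the intruder satisfies $\limsup\mathbb E|\Pi u|^2\le q^*$.*

*(ii) If $q^*>0$, the following attack has $\mathbb E_u(\xi'u)^2\to q^*$ for every $u$. When $\eta=0$, take an eigenvector of $K$ for its smallest eigenvalue. When $\eta>0$, take the direction of*

$$\hat u=K^+f+(I-P)z_1/\sqrt{s_1h},$$

*for any sufficiently small fixed $\delta$.*

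*Proof.* See Appendix A.

We call the record *protected* if $Q\to0$. By (i), even a list of $o(m)$ guesses then spans a subspace asymptotically orthogonal to $u$. The average of $\eta$ over the records is $p/n$, so $\eta\to0$ is the usual situation with few regressors.

**Theorem 2.3.** *Assume (2.1) and $\eta\to0$. Define the exposure of a batch by*

$$\lambda_{\rm I}=ah^2,\qquad \lambda_{\rm III}=k\rho^2,\qquad \frac1{\lambda_{\rm II}}=\frac1{ah^2}+\frac1{k\rho^2}, \tag{2.4}$$

*and let $\Lambda$ be the sum of the exposures of all the batches. The record is protected if and only if $\Lambda\le1$. If instead $\eta$ has a positive limit, then $q^*>0$ for every plan.*

*Proof.* See Appendix A.

**Remark 2.1.** Exposures combine like electrical conductances. The posterior draw and the sampling of records are in series, and separate batches are in parallel. For a given file, $ah^2$ is evaluated as $Mnh^2/m$ and $k\rho^2$ as $\kappa\rho^2/m$.

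**Remark 2.2.** When $\eta\to0$ and the batches are alike, the attack does not use $\rho$. Under PPS it is the eigenvector of $\sum_j(I+Z_jZ_j')^{-1}$ for the smallest eigenvalue.

**Remark 2.3.** For one batch and $x=0$, Theorem 2.1 yields a spiked Wishart, inverse Wishart or $F$ matrix. The spectral transitions and eigenvector overlaps of these matrices are known [1, 5, 11], as are matching limits on inference in the Wishart and $F$ cases [11, 17]. Additive thresholds are familiar for several views with Gaussian additive noise, and more general such models are treated in [4, 22]. Rotationally invariant noise is studied in [3], and the role of the $R$-transform in spherical integrals is established in [10]. What is new here is the reduction of the disclosure problem and its solution for several matrix-$t$ batches, for mixed plans, and for a target that enters both the mean and the covariance.

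## 3. PRIVACY PROTECTION UNDER PLUG-IN SAMPLING, PPS AND FPPS

The corollaries of this section assume (2.1), $\eta\to0$ and $p/n\to0$. We write $c=\lim m/n=1/d$.

### 3.1. THE NUMBER OF DATASETS THAT MAY BE RELEASED

Substituting $a=M/c$ in (2.4), with $a=1/c$ for each batch of PPS, gives the following.

**Corollary 3.1.** *Let $M_1=c/h^2$ and $M_2=1/(k\rho^2)$. When $M$ datasets are released, the record is protected if and only if*

$$M\le M_1\quad\text{(Plug-in)},\qquad M\le M_1+M_2\quad\text{(PPS)},\qquad M(1-M_2)\le M_1\quad\text{(FPPS)}.$$

A type II batch can be simulated from a type III batch. Hence, if $k\rho^2\le1$, FPPS protects the record even when $M$ grows arbitrarily fast with $m$.

### 3.2. AN INTRUDER WHO KNOWS THE POPULATION

Suppose now that the original data do follow (1.1). The next result rests on a version of the classical fact that a posterior draw is exchangeable with the true parameter, known in work on spiked matrices as the Nishimori identity [14].

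**Theorem 3.2.** *Let $\nu>m$, and take $L=OC_-^{-1/2}$, with $O$ an independent uniformly distributed orthogonal matrix.*

*(i) For a draw (1.2) with $\alpha=m+1$, the triples*

$$\big(v,\ L\Sigma L',\ L(B-\hat B_-)'\big)\quad\text{and}\quad\big(v,\ L\tilde\Sigma L',\ L(\tilde B-\hat B_-)'\big)$$

*have the same distribution. Also, $\rho\sim{\rm Beta}(m/2,(\nu-m)/2)$, so that $\rho\to1/d$ in probability.*

*(ii) Assume (2.1), and suppose that the intruder also knows $B$ and $\Sigma$. The largest attainable value of $\mathbb E(\xi'u)^2$ converges to the value $q^*$, at $\rho=1/d$, of the plan enlarged by one type III batch with $k=d$. When $\eta\to0$, this limit is zero if and only if $\Lambda\le1-1/d$.*

*Proof.* See Appendix A.

A typical record therefore has $\rho=c$. By Corollary 3.1, FPPS with $\alpha=m+1$ protects it for all $M$ and all $c<1$. The choice $\alpha=2m+2$ used in [15] gives $k=1+1/c$, and protection for all $M$ holds exactly when $c\le(\sqrt5-1)/2$. If the population is known, this condition becomes $c\le\sqrt2-1$. Table 1 evaluates the formulas.

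**Table 1.** Largest $M$ for which a typical record is protected ($\alpha=2m+2$). Values in parentheses are for an intruder who knows the population.

| $m/n$ | Plug-in | PPS | FPPS |
|---|---|---|---|
| 0.05 | 18 (17) | 37 (35) | unlimited (unlimited) |
| 0.10 | 8 (7) | 17 (15) | unlimited (unlimited) |
| 0.20 | 3 (2) | 7 (5) | unlimited (unlimited) |
| 0.40 | 0 (0) | 2 (1) | unlimited (unlimited) |

**Remark 3.1.** The contrast persists when $\eta>0$. For FPPS with $\alpha=m+1$ and $\rho=1/d$, equations (2.2) and (2.3) are solved by $\beta=1+s$ and $q=s/(1+s)$. The solution is unique by Lemma B.3, so $q^*=M\eta/(M+1-\eta)<\eta$ for every $M$. Under Plug-in Sampling and PPS, the right side of (2.3) is at least a positive multiple of $M$, so $q^*\to1$ as $M\to\infty$.

### 3.3. COMPARISON AT EQUAL PRECISION

Take $\alpha=2m+2$. Let $\bar B$ and $\bar S$ be the averages, over all released datasets, of the usual unbiased estimators. Put $V=1/M_0$ for Plug-in Sampling with $M_0$ datasets, and $V=(M+1)/(JM)$ for $J$ type II batches of size $M$.

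**Corollary 3.3.** *Under both plans, given $Y$, the estimators $\bar B$ and $\bar S$ have means $\hat B$ and $S$, and*

$${\rm Var}(\bar B)=V\,S\otimes(XX')^{-1},\qquad m^{-1}\,\mathbb E\,{\rm tr}\{(S^{-1}\bar S-I)^2\}\to cV .$$

*If the two plans have the same $V$, their total exposures satisfy*

$$\frac{\Lambda_{\rm posterior}}{\Lambda_{\text{plug-in}}}=\frac{M+1}{M\theta+1},\qquad \theta=\frac1{(1+c)(1-\rho)^2}.$$

*For every $\rho\ge c$, this ratio is less than one and strictly decreasing in $M$.*

*Proof.* See Appendix A.

Exposure increases with $\rho$. Every dataset has a record with $\rho\ge m/\nu$, because $\sum_i(1-\eta_i)\rho_i=m$ and $\sum_i(1-\eta_i)=\nu$. Thus, for the most exposed record and at equal precision, PPS improves on Plug-in Sampling, and a few large FPPS batches improve on PPS.

For example, let $c=\rho=0.2$. The smallest $V$ compatible with protection is $1/3$ under Plug-in Sampling and $2/7$ under PPS. Four FPPS batches of any size protect the record, and their $V$ decreases to $1/4$.

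## 4. CONCLUDING REMARKS

Under the MLR synthesizers, the reconstruction risk of a record depends on two leverage values, and its limit solves one scalar equation. With small regression leverage, an agency can add up the exposures (2.4) of everything it has released and compare the total with one. The advantage of FPPS observed in [15] holds against the best attack, and posterior sampling retains a smaller exposure after precision is equalized.

The limits are taken with $m$ proportional to $n$ and a fixed number of batches. For small $m$, such as $m=3$ in the application of [15], the risk should instead be computed from Theorem 2.1. Protection here concerns reconstruction only. It does not imply differential privacy or prevent the testing of a candidate record, and it does not cover an intruder who already knows some of the target's synthesized responses.

## APPENDIX A. Proof of Theorems 2.1, 2.2, 2.3 and 3.2 and Corollary 3.3

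**Proof of Theorem 2.1.** The deletion formulas of least squares are

$$\hat B=\hat B_-+(XX')^{-1}xe',\qquad C=C_-+(1-\eta)ee'.$$

Hence $LCL'=\Psi$, $\rho=|v|^2/(1+|v|^2)$ and $\Gamma^{-1}\sim W_m(\Psi^{-1},\kappa)$.

For types I and II,

$$W-\hat B_-'X_a=e\omega'+(W-\hat B'X_a).$$

The last term is centered normal with covariance $\Omega\otimes S$ for type I. For type II it is, given $\tilde\Sigma$, centered normal with covariance $\Omega\otimes\tilde\Sigma$. Since $X_aX_a'=MXX'$, we have $|\omega|^2=M\eta$ and, for type II, $\Omega\omega=(M+1)\omega$. This gives the stated distributions. The transformation is invertible, so no information is lost.

For type III, given $\Gamma$, the columns of $L(\tilde B-\hat B_-)'(XX')^{1/2}$ are independent normal vectors with covariance $\Gamma$, and the mean matrix is $vx'(XX')^{-1/2}/\sqrt{1-\eta}$. After an orthogonal transformation on the right, the first column is $z$. The other columns are $N_m(0,\Gamma)$ and carry no further information.

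Let $u$ be uniform. The best attack chooses $\xi$ uniformly among the unit vectors in the top eigenspace of $\mathbb E(uu'\,|\,\text{data})$. The experiment and this attack are equivariant under rotations, so its success does not depend on $u$. An attack that is best on average and has constant success also maximizes the infimum over $u$. ∎

**Proof of Theorem 2.2.** Let $u$ be uniform throughout.

*Step 1: integration by parts.* Let the posterior density of $u$ be proportional to $e^{\ell(u)}$, as in Lemma B.1. Let a matrix $\Phi$ and a vector $\varphi$ be functions of the data and of any randomization used by the intruder. The tangential part of the field $\Phi u+\varphi$ has spherical divergence

$${\rm tr}\,\Phi-u'\Phi u-(m-1)u'(\Phi u+\varphi).$$

The divergence theorem, applied conditionally on the data, gives

$$\mathbb E\big[(\Phi u+\varphi)'\{(m-1)u-(I-uu')\nabla\ell(u)\}\big]=\mathbb E[{\rm tr}\,\Phi-u'\Phi u].$$

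Divide by $m$ and use Lemma B.1. Whenever $\|\Phi\|$ and $\mathbb E|\varphi|^2$ are bounded by constants,

$$\mathbb E[(\Phi u+\varphi)'(Ku-f)]=m^{-1}\mathbb E\,{\rm tr}\,\Phi+o(1). \tag{A.1}$$

Let $\mu$ be the limiting spectral distribution of $K$, given by Lemma B.2. Choose $\delta>0$ so that $\pm\delta$ are not atoms of $\mu$, and put

$$r=K^+(Ku-f)=Pu-K^+f .$$

Let $\Pi$ be any orthogonal projector chosen by the intruder. Apply (A.1) first with $(\Phi,\varphi)=(K^+,0)$ and then with $(\Phi,\varphi)=(K^+\Pi P,\,-K^+\Pi K^+f)$. This gives

$$\mathbb E\,u'r=m^{-1}\mathbb E\,{\rm tr}\,K^++o(1),\qquad \mathbb E|\Pi r|^2=m^{-1}\mathbb E\,{\rm tr}(\Pi K^+)+o(1). \tag{A.2}$$

*Step 2: $\mu$ is carried by $(0,\infty)$.* The derivation of (A.2) also applies with $P$ the spectral projector for $(-\infty,-\delta)$. Taking $\Pi=I$ gives $\int_{\gamma<-\delta}\gamma^{-1}d\mu(\gamma)\ge0$. Hence $\mu$ has no mass below zero.

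Let $P_0$ be the spectral projector for $[-\delta,\delta]$. From (A.1) with $(\Phi,\varphi)=(0,P_0f)$,

$$\mathbb E|P_0f|^2\le\delta\,\mathbb E|P_0f|+o(1),$$

so $\limsup\mathbb E|P_0f|\le\delta$. Then (A.1) with $(\Phi,\varphi)=(P_0,0)$ gives $\mu([-\delta,\delta])\le2\delta$. Letting $\delta\to0$ shows that $\mu(\{0\})=0$.

*Step 3: the bound on all attacks.* Put $w_\delta=\int_{\gamma>\delta}\gamma^{-1}d\mu(\gamma)$. By (A.2), both $\mathbb E\,u'r$ and $\mathbb E|r|^2$ tend to $w_\delta$. Therefore

$$\mathbb E|u-r|^2\to1-w_\delta,\qquad \mathbb E\,u'(u-r)\to1-w_\delta. \tag{A.3}$$

In particular, $w=\int\gamma^{-1}d\mu(\gamma)$ lies in $(0,1]$.

If $\Pi$ has rank $o(m)$, then ${\rm tr}(\Pi K^+)\le{\rm rank}(\Pi)/\delta$, and (A.2) gives $\mathbb E|\Pi r|^2\to0$. Since $|\Pi u|\le|u-r|+|\Pi r|$, letting $\delta\to0$ yields

$$\limsup\mathbb E|\Pi u|^2\le1-w .$$

*Step 4: identification of $w$.* Define

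$$H(g)=\frac1g-1-\sum_j\sigma_j(1-g),\qquad g(\zeta)=\int\frac{d\mu(\gamma)}{\gamma+\zeta}.$$

By Steps 2 and 3, $g$ is an analytic decreasing map of $(0,\infty)$ onto $(0,w)\subset(0,1)$. By Lemma B.2, $H(g(\zeta))=\zeta$ for large $\zeta$. The function $H$ is analytic on $(0,1]$ by Lemma B.3, so this identity holds for all $\zeta>0$. Hence $H>0$ on $(0,w)$ and $H(w)=0$. This says that $1-w=q^*$, and proves (i).

*Step 5: the attacks.* Suppose $q^*>0$. By Lemma B.3, $H'(w)<0$. So $H$ has an analytic local inverse on a complex disc around $0$, which is real on the real axis. This inverse agrees with $g$ for small $\zeta>0$, and hence on the disc slit along the negative axis. By Stieltjes inversion, $\mu$ has no mass near $0$.

Fix $0<\delta<\min{\rm supp}\,\mu$. Both limits in (A.3) now equal $q^*$. By Lemma B.2, $I-P$ has rank at most one with probability tending to one.

If $\eta=0$, then $f=0$ and $u-r=(I-P)u$. The eigenvector $\xi$ for the smallest eigenvalue of $K$ therefore satisfies

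$$\mathbb E(\xi'u)^2\ge\mathbb E|u-r|^2-o(1)\to q^*.$$

If $\eta>0$, then, up to a term tending to zero in $L^2$,

$$\hat u-(u-r)=(I-P)\Psi^{1/2}\tau_1/\sqrt{s_1h}.$$

Condition on $u$ and on the matrices $Z_j$ or $\Gamma_j$ of all the batches; these determine $P$. According to the type of the first batch, the conditional second-moment matrix $\Theta$ of $\tau_1$ is

$$I/\nu,\qquad (I+TT')/(\kappa+Mn-m-2),\qquad\text{or}\qquad U^{-1}.$$

The second expression follows from (B.1) below. In each case $\mathbb E\|m\Theta\|^2$ is bounded, so

$$\mathbb E|\hat u-(u-r)|^2\le\text{const}\cdot\mathbb E\big[\|m\Theta\|\,{\rm rank}(I-P)/m\big]+o(1)\to0 .$$

By (A.3) and the Cauchy–Schwarz inequality,

$$\mathbb E\frac{(\hat u'u)^2}{|\hat u|^2}\ge\frac{(\mathbb E\,\hat u'u)^2}{\mathbb E|\hat u|^2}\to q^* .$$

Both attacks, with ties broken at random, are equivariant. Their success is therefore the same for every $u$. Together with (i), this proves (ii) and $Q\to q^*$. ∎

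**Proof of Theorem 2.3.** By Theorem 2.2, the record is protected exactly when the smallest zero of $H$ in $(0,1]$ is $1$. By Lemma B.3, this happens exactly when $\eta=0$ and $\Lambda\le1$. ∎

**Proof of Theorem 3.2.** Under (1.1), $\sqrt{1-\eta}\,e\sim N_m(0,\Sigma)$ is independent of $C_-\sim W_m(\Sigma,\nu-1)$. Both are functions of the residuals of the full fit, so they are jointly independent of $\hat B$.

Put $\Gamma_0=L\Sigma L'$. The matrix $\Gamma_0^{-1}$ is orthogonally invariant and has the eigenvalues of $\Sigma^{-1/2}C_-\Sigma^{-1/2}$. Hence $\Gamma_0^{-1}\sim W_m(I,\nu-1)$. Also $v\,|\,\Gamma_0\sim N_m(0,\Gamma_0)$. The joint density of $(v,\Gamma_0^{-1})$ is thus proportional to

$$|\Gamma_0^{-1}|^{(\nu-m-1)/2}\exp\{-\tfrac12{\rm tr}(\Psi\Gamma_0^{-1})\}.$$

It follows that $\Gamma_0^{-1}\,|\,v\sim W_m(\Psi^{-1},\nu)$, which is the law of $\Gamma^{-1}$ when $\alpha=m+1$. It also follows that $v$ has density proportional to $(1+|v|^2)^{-\nu/2}$. So $u$ is uniform and independent of $\rho$, and $\rho$ has the stated Beta law.

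Given $(v,\Gamma_0)$, the matrix $L(B-\hat B)'$ is distributed as $\Gamma_0^{1/2}G(XX')^{-1/2}$, with $G$ standard normal. The same holds for $L(\tilde B-\hat B)'$ with $\Gamma$ in place of $\Gamma_0$. Since $L(\hat B-\hat B_-)'$ is a function of $v$, (i) follows.

For (ii), let $z_0$ be the type III vector computed from $B$. Given $(Y_-,O)$,

$$v\sim N_m\big(\sqrt{\eta(1-\eta)}\,z_0,\ (1-\eta)\Gamma_0\big).$$

Given $v$, the standardized batches are independent of $(Y_-,O)$. The intruder's posterior for $u$ therefore depends only on $\rho$, $(z_0,\Gamma_0)$ and the standardized batches. By (i) and Theorem 2.1, the best success given $\rho$ is the risk $Q$ of the enlarged plan.

Theorem 2.2 applies along every sequence $\rho\to1/d$, so bounded convergence gives the limit. The added batch has exposure $d\rho^2=1/d$. ∎

**Proof of Corollary 3.3.** Here $\kappa-m-1=\nu$, so $\mathbb E\tilde\Sigma=S$ and $k=d+1$. The statements on the means and on ${\rm Var}(\bar B)$ follow by conditioning on the parameters of each batch.

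For $\bar S$ we may take $S=I$. The average $\bar S_j$ within a type II batch satisfies $M\nu\bar S_j\,|\,\tilde\Sigma\sim W_m(\tilde\Sigma,M\nu)$, so

$$\mathbb E({\rm tr}\,\bar S_j^2\,|\,\tilde\Sigma)=\Big(1+\frac1{M\nu}\Big){\rm tr}\,\tilde\Sigma^2+\frac{({\rm tr}\,\tilde\Sigma)^2}{M\nu}.$$

The inverse Wishart moments give $m^{-1}\mathbb E\,{\rm tr}\,\tilde\Sigma^2\to d^2k/(k-1)^3=1+c$ and $m^{-2}\mathbb E({\rm tr}\,\tilde\Sigma)^2\to1$. One batch thus has limiting error $c+c/M$, and averaging $J$ independent batches gives $cV$. For Plug-in Sampling, use the same formula with $\tilde\Sigma=I$.

By (2.4), the total exposures are $h^2/(cV)$ and $Jh^2/\{c(\theta+1/M)\}$. Since $J=(1+1/M)/V$, their ratio is as stated. If $\rho\ge c$, then $1/\theta\le(1-c^2)(1-c)<1$, which gives the last assertion. ∎

## APPENDIX B. Details on several results

Since $k>1$, the quantities $\|G\|/\sqrt m$, $\|U\|/m$ and $m\|U^{-1}\|$ have bounded moments of every fixed order as $m\to\infty$. This follows from the standard bounds on extreme Wishart eigenvalues; see [8]. The same then holds for $|\tau|$, $\|T\|$, $\|K\|$ and $|f|$.

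### B.1. The score of a batch

**Lemma B.1.** *The log-likelihood of $u$ on the sphere is the restriction of a smooth function $\ell=\sum_j\ell_j$ on $\mathbb R^m$ such that, at the true $u$,*

$$\mathbb E\big|m^{-1}(I-uu')\nabla\ell_j(u)-(f_j-K_ju)\big|^2\to0 .$$

*Proof.* Put $\varepsilon=z-\sqrt s\,v$, which equals $\Psi^{1/2}\tau$ at the true $u$. On the sphere, $|\Psi|$ is constant and $\Psi^{-1}=I-\rho uu'$. Each $m^{-1}|\nabla\ell_j|$ below is bounded by a polynomial in the quantities listed above. It therefore suffices to prove convergence in probability, and $o(1)$ has this meaning here.

*Type I.* We may take

$$\ell_j=\frac\nu2\{\rho\,u'ZZ'u-|\varepsilon|^2+\rho(u'\varepsilon)^2\}.$$

Since $u'\varepsilon\to0$,

$$m^{-1}\nabla\ell_j=d\rho\,ZZ'u+d\sqrt{sh}\,\varepsilon+o(1).$$

The component along $u$ tends to $d\rho(1+h)a/d=ah$. Subtracting it and substituting $\varepsilon=z-\sqrt{sh}\,u$ gives the claim.

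*Type III.* We may take $\ell_j=-\frac12v'\Gamma^{-1}v-\frac12\varepsilon'\Gamma^{-1}\varepsilon$, so that

$$\nabla\ell_j=-h\Gamma^{-1}u+\sqrt{sh}\,\Gamma^{-1}\varepsilon .$$

We have $u'\Gamma^{-1}u/m\to k/(1+h)$. Given $\Gamma$, the variable $u'\Gamma^{-1}\varepsilon$ is $N(0,u'\Gamma^{-1}u)$. So the component of $m^{-1}\nabla\ell_j$ along $u$ tends to $-k\rho$, and the claim follows in the same way.

*Type II.* Write $N=Mn$. The matrix $(\tau|T)$ has the matrix-$t$ density, proportional to $|I+\tau\tau'+TT'|^{-(\kappa+N)/2}$. The likelihood is therefore proportional to $|I+ZZ'+vv'+\varepsilon\varepsilon'|^{-(\kappa+N)/2}$, and we may take

$$\ell_j=-\frac{\kappa+N}2\log\Delta,\qquad \Delta=(1+v'Av)(1+\varepsilon'A\varepsilon)-(v'A\varepsilon)^2\ge1 .$$

We need the limits of the three quadratic forms. Let $G_2$ be $G$ without its first column, and put

$$A^\circ=(I+TT')^{-1}=U^{1/2}(U+G_2G_2')^{-1}U^{1/2}.$$

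This matrix is orthogonally invariant and has the eigenvalues of $(U+G_2G_2')^{-1}U$. Hence it is distributed as the $m\times m$ corner of a uniformly rotated projector of rank $\kappa$ in dimension $\kappa+N-1$. In particular, $u'A^\circ u\to k/b$. The matrix-$t$ density also shows that, given $T$,

$$\tau\ \text{is distributed as}\ (A^\circ)^{-1/2}g_0\big/\sqrt{\chi^2_{\kappa+N-m}}, \tag{B.1}$$

where $g_0\sim N_m(0,I)$ is independent of the chi-square variable. Thus $u'A^\circ\tau\to0$ and $\tau'A^\circ\tau\to1/(b-1)$. Finally,

$$\Psi^{1/2}A\Psi^{1/2}=(I+TT'-\rho uu')^{-1}=A^\circ+\frac{\rho\,A^\circ uu'A^\circ}{1-\rho\,u'A^\circ u}. \tag{B.2}$$

Since $\Psi^{-1/2}v=\sqrt\rho\,u$ and $\Psi^{-1/2}\varepsilon=\tau$, we obtain

$$v'Av\to\frac{k\rho}{b-k\rho},\qquad v'A\varepsilon\to0,\qquad \varepsilon'A\varepsilon\to\frac1{b-1}.$$

Differentiating $\Delta$ now gives

$$m^{-1}\nabla\ell_j=-\sqrt h\,\{(b-k\rho)Av-\sqrt s\,(b-1)A\varepsilon\}+o(1)=f_j-tAu+o(1),$$

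where we used $t=h\{b-k\rho+s(b-1)\}$. The component along $u$ is $-(b-k\rho)v'Av+o(1)$, which tends to $-k\rho$. Subtracting it gives the claim. ∎

### B.2. The spectrum of $K$

For a compactly supported law $\mu$, with $g(\zeta)=\int(\gamma+\zeta)^{-1}d\mu(\gamma)$, the $R$-transform is defined by

$$\zeta=1/g(\zeta)-R_\mu(-g(\zeta))\quad\text{for large }\zeta .$$

We use three published facts.

1. Independent orthogonally invariant matrices with compactly supported limiting spectral laws are asymptotically free, so their $R$-transforms add [7, 16].
2. The limiting law of $W_m(I,N)/m$, with $N/m\to a$, has $R(\zeta)=a/(1-\zeta)$. Multiplying a matrix by $t$ changes $R(\zeta)$ to $tR(t\zeta)$. Taking a corner of relative size $1/b$ of a uniformly rotated matrix changes it to $R(\zeta/b)$ [16].
3. Say that a family of matrices *converges strongly* if the normalized trace and the operator norm of every polynomial in the family converge to those of the same polynomial in fixed elements of a $C^*$-algebra with a faithful trace. If a deterministic family converges strongly, then almost surely so does the family enlarged by a normalized matrix from the Gaussian orthogonal ensemble (GOE) [9, Section 4.2].

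**Lemma B.2.** *The spectral distribution of $K$ converges weakly in probability to a compactly supported law $\mu$ with*

$$R_\mu(-g)=1+\sum_j\sigma_j(1-g)\quad\text{for small }g>0 .$$

*For every $\delta<\min{\rm supp}\,\mu$, with probability tending to one, at most one eigenvalue of $K$ is less than or equal to $\delta$.*

*Proof.* Let $K_j^\circ$ and $K^\circ$ be obtained by replacing $\Psi$ with $I$ in Theorem 2.1. The difference $K-K^\circ$ has rank at most $2J$, so the two matrices have the same limiting law. The $K_j^\circ$ are independent and orthogonally invariant.

By fact 2, their $R$-transforms at $-g$ for types I and III are

$$(a+ds)h-\frac{a\rho}{1-\rho g}\qquad\text{and}\qquad\frac{kt}{1+tg}-k\rho .$$

Each equals the corresponding $\sigma_j(1-g)$.

For type II, the law with mass $k/b$ at $1$ and $a/b$ at $0$ has an $R$-transform satisfying $b\zeta=a/(1-R)-k/R$, with $R(0)=k/b$. By fact 2, the transform for $A^\circ$ satisfies $\zeta=a/(1-R)-k/R$. Setting $\zeta=-tg$ and $\beta=tR$ gives (2.2) with $1-q=g$. Fact 1 now proves the first assertion.

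For the second, write $U=G_0G_0'$, with $G_0$ a standard normal $m\times\kappa$ matrix. Realize the matrices $G_0$ and $G_2$ of all the batches as the off-diagonal blocks in the first block row of one GOE matrix. The coordinate projectors onto the blocks converge strongly. The matrices $U/m$ and $G_2G_2'/m$ are polynomials, with convergent coefficients, in these projectors and the normalized GOE matrix.

With probability tending to one, the spectra of $U/m$ and $(U+G_2G_2')/m$ lie in a fixed compact subset of $(0,\infty)$. On this set the square root and the inverse are uniform limits of polynomials. So $K^\circ$ is approximated in norm by such polynomials. Fact 3, applied to $c_0I-K^\circ$ for a large constant $c_0$, shows that the smallest eigenvalue of $K^\circ$ tends to $\min{\rm supp}\,\mu$.

If $\xi\perp u$, then $\Psi^{\pm1/2}\xi=\xi$. Hence $\xi'K_j\xi=\xi'K_j^\circ\xi$ for types I and III, and $\xi'K_j\xi\ge\xi'K_j^\circ\xi$ for type II by (B.2). By the Courant–Fischer theorem, the second smallest eigenvalue of $K$ is at least the smallest eigenvalue of $K^\circ$. ∎

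### B.3. The roots of equation (2.3)

**Lemma B.3.** *The function $H(g)=1/g-1-\sum_j\sigma_j(1-g)$ is analytic on a neighborhood of $(0,1]$. If $\eta=0$ and $\Lambda\le1$, its only zero in $(0,1]$ is $1$. In every other case it has exactly one zero $w$ in $(0,1)$, and $H'(w)<0$.*

*Proof.* Analyticity is clear for types I and III. For type II, the left side of (2.2) is an analytic bijection from $(0,t)$ to $\mathbb R$ with negative derivative.

We have $g^2H'(g)=-1+\sum_jg^2\sigma_j'(1-g)$. For types I, II and III, the summands are

$$\frac{a\rho^2g^2}{(1-\rho g)^2},\qquad\left[\frac k{(g\beta)^2}+\frac a{\{g(t-\beta)\}^2}\right]^{-1},\qquad\frac{kt^2g^2}{(1+tg)^2}. \tag{B.3}$$

Each increases strictly from $0$ as $g$ increases. For the middle one, $\beta$ decreases with $g$, so both $g(t-\beta)$ and $g\beta=k-a\beta/(t-\beta)$ increase. Thus $H$ starts at $+\infty$, and $H'$ changes sign at most once, from negative to positive.

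Let $\eta=0$, so that every $s$ is zero. At $g=1$, equation (2.2) has the solution $\beta=k\rho$, with $t-\beta=ah$. Hence every $\sigma_j(0)$ vanishes, and the values of (B.3) at $g=1$ are the exposures (2.4). Therefore

$$H(1)=0,\qquad H'(1)=\Lambda-1 .$$

If $\Lambda\le1$, then $H$ decreases strictly to zero on $(0,1]$. If $\Lambda>1$, it decreases to a negative minimum and then increases to zero, so it crosses zero once in $(0,1)$, with negative derivative.

Finally, each $\sigma_j(0)$ is strictly increasing in $s$. For type II this holds because $t$ increases with $s$, and the solution $\beta$ of (2.2) increases with $t$. Thus $\eta>0$ gives $H(1)<0$, and again $H$ crosses zero exactly once, with negative derivative. ∎
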